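# Exact Rates in the Problem of Uniform Estimation of a Fractional Derivative for a Spectral Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation, in the uniform norm, of the fractional derivative of order $\alpha\in(0,1/2)$ of the spectral function of a centered Gaussian stationary sequence. The spectral density lies in the unit ball of $L_p$, and the Gaussian process that should serve as the limit has expected supremum at most one.

The minimax rate on this class is $n^{-1/2}$ for $p\ge 2/(1-2\alpha)$ and $n^{-1/2}(\ln n)^{1/4}$ for $1\le p<2/(1-2\alpha)$. In the second case the best rate among estimates quadratic in the observations is slower, namely $n^{-1/2}(\ln n)^{1/(2+4\alpha)}$.

Moreover, every sequence of estimates fails to be $\sqrt n$-consistent at some fixed positive density that is continuous except at the frequencies $\pm1$ and whose Gaussian process is continuous.

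*Key words and phrases:* Riemann–Liouville derivative, spectral function, periodogram, minimax lower bound, quadratic estimate, majorizing measures.

*Mathematics Subject Classification:* primary 62M15; secondary 62C20, 60G15, 26A33.

## 1. Notations. Statement of problem.

The spectral function $F$ of a Gaussian stationary sequence can be estimated uniformly at the rate $1/\sqrt n$ essentially as soon as the limiting Gaussian process exists. Ibragimov [6] proved the Central Limit Theorem in the space of continuous functions. Malevich [8] showed that, for strictly increasing $F$, it needs only a square integrable spectral density.

Ostrovsky and Sirota [10, Section 5] stated such a theorem for the derivative $F^{(\alpha)}$, $\alpha<1/2$, when the density is continuous. They developed it in [11] for continuous positive densities. They call a problem *well posed* if the rate $1/\sqrt n$ is attainable.

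**We show that for $0<\alpha<1/2$ the existence of the Gaussian limit does not make the problem well posed, whatever estimate is used. We find the exact order of the loss and the integrability exponent at which it disappears.**

Let $\eta=(\eta_1,\dots,\eta_n)$, $n\ge2$, be a segment of a real centered Gaussian stationary sequence. Its spectral density $f\ge0$ is even and $2\pi$-periodic, and its covariance matrix is
$$\Sigma(f)=\int e(t)e(t)^*f(t)\,dt,\qquad e(t)=(e^{ikt})_{k=1}^n .$$
Integrals without limits, and the Lebesgue norms $|\cdot|_p$, refer to $[0,2\pi]$. Convolutions are taken on the circle. For random variables, $\|\xi\|_q=({\bf E}|\xi|^q)^{1/q}$. Throughout, $0<\alpha<1/2$, and **all constants $c$, $C$, including those implied by $\asymp$, depend only on $\alpha$.**

Put $k_x(t)=(x-t)^{-\alpha}1(t<x)$ and $F(x)=\int_0^xf$. We estimate
$$\theta_f(x):=\int k_xf=\Gamma(1-\alpha)F^{(\alpha)}(x),\qquad 0\le x\le2\pi .$$
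The limit process of [10, (5.7)] is a constant multiple of
$$Z_f(x)=\int k_x(t)f(t)\,dW(t),$$
where $W$ is a Wiener process. Define
$$\|f\|_*={\bf E}\sup_{0\le x\le2\pi}|Z_f(x)| .$$
This is understood as the supremum of the expected maxima over finite sets, and as $+\infty$ if some $k_xf\notin L_2$. For $1\le p\le\infty$ let $K_p$ be the class of spectral densities with
$$\|f\|_*\le1,\qquad |f|_p\le1 .$$
By Lemma 2.1 below, $c|f|_2\le\|f\|_*\le C|f|_\infty$. Hence, up to a constant factor, the second restriction is void for $p\le2$, and every bounded density is a multiple of an element of $K_p$.

An *estimate* is a family of Borel functions $T(x)=T(x;\eta)$. It is *quadratic* if each $T(x;\cdot)$ is a polynomial of degree at most two. This covers every linear smoothing of an ordinary or tapered periodogram with non-random weights. In particular it covers the estimate of [10],
$$T^\circ(x)=\int k_xJ_n,\qquad J_n(t)=(2\pi n)^{-1}|e(t)^*\eta|^2 .$$
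The normed risk is
$$R(T)=\sqrt n\,\sup_{f\in K_p}{\bf E}_f\sup_x|T(x)-\theta_f(x)| .$$
Our lower bounds involve only finitely many $x$, and our estimates are continuous in $x$, so measurability causes no difficulty. Finally, let
$$p_*=\frac2{1-2\alpha},\qquad \Lambda=\Lambda(n,p)=1+\Big(\frac1p-\frac1{p_*}\Big)_+\ln n .$$

Theorems 3.1, 4.1 and 5.1 give, uniformly in $n\ge2$ and $1\le p\le\infty$,
$$\inf_TR(T)\asymp\Lambda^{1/4},\qquad \inf_{T\ {\rm quadratic}}R(T)\asymp\Lambda^{1/(2+4\alpha)},\qquad R(T^\circ)\ge c\Lambda^{1/2}. \tag{1.1}$$
Thus the problem is well posed on $K_p$ if and only if $p\ge p_*$. Note that $1/4<1/(2+4\alpha)<1/2$. Theorem 6.1 gives a lower bound at a density that does not depend on $n$.

Among related works, Dahlhaus [3] gives sufficient entropy conditions for uniform convergence of integrated periodograms, Ginovyan [4] treats a single linear functional, and Golubev and Enikeeva [5] treat fractional derivatives in white noise. For independent observations, Mendelson and Zinn [9] and Bartl and Mendelson [1] bound the uniform error by the expected Gaussian supremum. Their procedures require knowledge, at least approximate, of the covariance metric. We know of no earlier lower bound of the kind (1.1) in the spectral problem.

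## 2. Auxiliary facts.

We use four known results.

**(I)** (Sudakov, Dudley, Gaussian concentration; see [7].) Let $Z$ be a centered Gaussian process with covering numbers $\mathcal N(\varepsilon)$ in its $L_2$ metric. Then
$$c\,\varepsilon\sqrt{\ln\mathcal N(\varepsilon)}\le{\bf E}\sup Z\le C\int_0^\infty\sqrt{\ln\mathcal N(v)}\,dv .$$
If the integral is finite, $Z$ has a continuous version. For bounded $Z$, the variable $\sup|Z|-{\bf E}\sup|Z|$ is subgaussian with variance parameter $\sup{\rm Var}\,Z(x)$.

**(II)** (Talagrand [15, Theorem 2.1.1].) There are increasing partitions $\mathcal A_j$ of the index set, with $|\mathcal A_0|=1$ and $|\mathcal A_j|\le2^{2^j}$, such that
$$\sup_x\sum_j2^{j/2}\,{\rm diam}\,A_j(x)\le C\,{\bf E}\sup Z .$$
Here $A_j(x)$ is the element of $\mathcal A_j$ containing $x$.

**(III)** (Maurey–Pisier [12].) If $\gamma$ is a standard normal vector, $\Phi$ is locally Lipschitz and integrable, and $q\ge2$, then
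$$\|\Phi(\gamma)-{\bf E}\Phi(\gamma)\|_q\le C\sqrt q\,\big\|\,|\nabla\Phi(\gamma)|\,\big\|_q .$$

**(IV)** (Fano; see [16].) Suppose that each of $N$ laws has Kullback divergence at most $H$ from one fixed law. Then every test between them has maximal error probability at least $1-(H+\ln2)/\ln N$.

For $0<h\le1/2$ and $r=1-h$ we write the Poisson kernel as
$$P_h(t)=\frac{1-r^2}{2\pi|e^{it}-r|^2}\asymp\frac h{h^2+t^2},\qquad |t|\le\pi .$$
It is a probability density, and
$$P_h(t)\le CP_h(s)\quad\text{if }|t-s|\le2\pi h. \tag{2.1}$$

**Lemma 2.1.** *Let $u,v$ be measurable $2\pi$-periodic functions.*

**A.** *$\sup_x|k_xu|_2\le2\|u\|_*$. If $|u|\le|v|$, then $\|u\|_*\le\|v\|_*$.*

**B.** *$\|u(\cdot-s)\|_*\le2\|u\|_*$ for every $s$, and $\|P*u\|_*\le2\|u\|_*$ for every probability density $P$.*

**C.** *If $u$ is bounded, $Z_u$ has a continuous version. If also $|k_xu|_2\le\sigma$ for all $x$ in a set $V\subset[0,2\pi]$, then*
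$${\bf E}\sup_V|Z_u|\le C\sigma\sqrt{\ln(2+|u|_\infty/\sigma)} .$$

**D.** *$\|1_J\|_*\le Ch^{1/2-\alpha}$ for every arc $J$ of length $h\le1/2$, and $\|P_h(\cdot-s)\|_*\le Ch^{-1/2-\alpha}$.*

**Proof.** **A.** We have ${\bf E}|Z_u(x)|=\sqrt{2/\pi}\,|k_xu|_2$. The process $Z_v$ is distributed as $Z_u$ plus an independent copy of $Z_{\sqrt{v^2-u^2}}$, so Jensen's inequality gives the second claim.

**B.** For $b<x$ the function
$$m(y)=\frac{\sin\pi\alpha}\pi\Big(\frac{x-b}{b-y}\Big)^{1-\alpha}\frac1{x-y}$$
is a probability density on $(-\infty,b)$. Euler's integral
$$\int_0^1\frac{s^{\alpha-1}(1-s)^{-\alpha}}{1+zs}\,ds=\frac{\pi}{\sin\pi\alpha}(1+z)^{-\alpha}$$
gives $k_x(t)=\int_{-\infty}^bk_y(t)m(y)\,dy$ for $t<b$.

Thus, for a function on the line supported in $[a,b]$, the values of its Gaussian process at $x>b$ are averages of the values at $y<b$. The values at $y\le a$ vanish. The expected supremum over $[a,b]$ therefore equals the expected supremum over the whole line, which is translation invariant.

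The function $u(\cdot-s)1_{[0,2\pi]}$ is a sum of two translates of functions dominated by $|u|1_{[0,2\pi]}$. This proves the first inequality. The second follows by convexity.

**C.** By scaling, $|k_x-k_y|_2\le C|x-y|^{1/2-\alpha}$. Hence $\mathcal N(\varepsilon)\le1+(C|u|_\infty/\varepsilon)^{p_*}$. Apply (I).

**D.** The proof of B and Brownian scaling give $\|1_{[0,h]}\|_*=h^{1/2-\alpha}\|1_{[0,1]}\|_*$, which is finite by C. By (2.1), $P_h\le Ch^{-1}P_h*1_{[0,h]}$. Now apply A and B. $\square$

**Lemma 2.2.** *If $f\ge0$ and $\|f\|_*\le1$, then for real $x,y$ and $|s|\le\pi$,*
$$|\theta_f(x)-\theta_f(y)|\le C|x-y|^{1/2},\qquad|\theta_{f(\cdot-s)}(x)-\theta_f(x)|\le C|s|^{1/2}.$$

**Proof.** If $[x-l,x]\subset[0,2\pi]$, then
$$\int_{x-l}^xf\le l^{1/2+\alpha}|k_xf|_2\le2l^{1/2+\alpha}.$$
Hence shifting an interval of length $l$ by $s$ changes its mass by at most $C\min(l,|s|)^{1/2+\alpha}$. This holds both for $f1_{[0,2\pi]}$ on the line and for $f$ on the circle.

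Write $k_x=\int_0^\infty1(k_x>v)\,dv$. The level sets are intervals of length at most $v^{-1/\alpha}$, and
$$\int_0^\infty\min(v^{-1/\alpha},|s|)^{1/2+\alpha}dv=(1+2\alpha)|s|^{1/2}.$$
Both inequalities follow. $\square$

## 3. Main result: lower bound for arbitrary estimates.

For small $c$ the constant densities $c$ and $c(1+n^{-1/2})$ belong to $K_p$. The Kullback divergence of the second law from the first is at most $1/4$, and the two values of $\theta(1)$ differ by at least $cn^{-1/2}$. The two-point argument gives
$$R(T)\ge c_0>0\quad\text{for every }T. \tag{3.1}$$
This proves all lower bounds in (1.1) when $\Lambda$ is bounded. *In Sections 3 and 4 we may therefore suppose that $\Lambda\ge\Lambda_0$, a large constant depending on $\alpha$.* Then $n$ is large and $\omega:=1/p-1/p_*\in(0,1)$. Put
$$N=\lfloor n^{\alpha\omega/12}\rfloor,\qquad x_j=1+j/N^2,\quad 1\le j\le N .$$
For $\Lambda_0$ large enough,
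$$N\ge16,\qquad \alpha\Lambda/24\le\ln N\le\Lambda,\qquad n^{-1/2}\le1/(2N^2).$$

We hide one strong spectral peak among $N$ weak ones. Let $1/n\le h\le n^{-1/2}$ and $t_j\in[x_j-n^{-1/2},x_j]$. The weak peaks are
$$B_j=c_1\Lambda^{-1/2}h^{1/2+\alpha}\big[P_h(\cdot-t_j)+P_h(\cdot+t_j)\big],\qquad B=\sum_{j=1}^NB_j .$$
The strong peak $S_j$ is even and periodic. On $[0,\pi]$ it is the tent function of height $c_1h^{\alpha-1/2}$ with support $[x_j-h,x_j]$. Thus
$$\int S_j=c_1h^{1/2+\alpha},\qquad\theta_{S_j}(x_j)\ge\tfrac12c_1\sqrt h,\qquad\theta_{S_j}(x_i)=0\ \text{ for }i<j. \tag{3.2}$$

**Lemma 3.1.** *For a sufficiently small $c_1=c_1(\alpha)$, the densities $B$, $S_j$ and $B+S_j$ belong to $K_p$.*

**Proof.** We have $|S_j|_p\le2c_1h^\omega$, and $\|S_j\|_*\le Cc_1$ by Lemma 2.1. Since $|P_h|_p\le Ch^{1/p-1}$, also $|B|_p\le Cc_1Nh^\omega\le Cc_1$. It remains to bound $\|B\|_*$.

Enumerate the points $t_j$ and $2\pi-t_j$ as $s_1,\dots,s_{2N}$, and let $u_i=h^{1/2+\alpha}P_h(\cdot-s_i)$. With $\delta=1/(4N^2)$, the intervals $V_i=(s_i-\delta,s_i+\delta)$ are disjoint. Hence
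$$\sup_x\Big|\sum_iZ_{u_i}(x)\Big|\le\max_i\sup_x|Z_{u_i}(x)|+\sum_i\sup_{x\notin V_i}|Z_{u_i}(x)|. \tag{3.3}$$
By Lemma 2.1, $\|u_i\|_*\le C$ and $\sup_x|k_xu_i|_2\le C$. By Gaussian concentration, the first term in (3.3) has expectation at most $C\sqrt{\ln N}\le C\sqrt\Lambda$.

Let $x\notin V_i$. On the set $|t-x|>\delta/2$ use $k_x\le C\delta^{-\alpha}$ and $|u_i|_2\le Ch^\alpha$. On its complement use $u_i\le Ch^{3/2+\alpha}\delta^{-2}$. Together these give $|k_xu_i|_2\le CN^4h^\alpha$. By Lemma 2.1 C, the second term in (3.3) has expectation at most
$$CN^5h^\alpha\sqrt{\ln n}\le Cn^{-\alpha/12}\sqrt{\ln n}\le C .$$
Thus $\|B\|_*\le Cc_1$. Choose $c_1$ so that all four norms are at most $1/2$. $\square$

The next lemma is the reason for giving the weak peaks the Poisson shape.

**Lemma 3.2.** *If $|t-t_j|\le h$ or $|t+t_j|\le h$, then*
$$e(t)^*\Sigma(B_j)^{-1}e(t)\le3c_1^{-1}\Lambda^{1/2}nh^{1/2-\alpha}.$$

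**Proof.** By symmetry we may take $|t-t_j|\le h$. The left side is the supremum of
$$|Q(e^{it})|^2\Big/\int|Q(e^{is})|^2B_j(s)\,ds$$
over nonzero complex polynomials $Q$ of degree less than $n$. Discard the second summand of $B_j$ and rotate by $t_j$. It then suffices to bound the same supremum by $3nh$ for the weight $P_h$ and $|t|\le h$.

For this weight the polynomials $1$ and $z^{k-1}(z-r)/\sqrt{1-r^2}$, $1\le k<n$, are orthonormal by Poisson's formula. (This is the simplest Bernstein–Szegő system [14].) Since $|e^{it}-r|^2\le2h^2$ and $1-r^2\ge h$, the supremum equals
$$1+(n-1)\frac{|e^{it}-r|^2}{1-r^2}\le1+2nh\le3nh.\qquad\square$$

**Theorem 3.1.**

**A.** *For all $n\ge2$ and $1\le p\le\infty$, every estimate satisfies $R(T)\ge c\Lambda^{1/4}$.*

**B.** *Let $\Lambda\ge\Lambda_0$, $t_j=x_j$ and $h=\alpha\Lambda^{1/2}/(144n)$. For every estimate $T$, every bounded spectral density $f_0$ and every $a>0$, there is $j$ such that $f=f_0+a(B+S_j)$ satisfies*
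$${\bf P}_f\Big(\sqrt n\max_i|T(x_i)-\theta_f(x_i)|\ge c_2\,a\,\Lambda^{1/4}\Big)\ge\frac12 .$$

**Proof.** For $\Lambda_0$ large, this $h$ lies in $[1/n,n^{-1/2}]$. Let $\Sigma_0=\Sigma(f_0+aB)$, so that $\Sigma_0\succeq a\Sigma(B_j)$. Put $M_j=a\Sigma_0^{-1/2}\Sigma(S_j)\Sigma_0^{-1/2}\succeq0$.

The Kullback divergence of the law of $\eta$ under $f_0+a(B+S_j)$ from its law under $f_0+aB$ is
$$\tfrac12\big[{\rm tr}\,M_j-\ln\det({\rm Id}+M_j)\big]\le\tfrac12\int e(t)^*\Sigma(B_j)^{-1}e(t)\,S_j(t)\,dt .$$
By Lemma 3.2 and (3.2), this is at most
$$\tfrac32\Lambda^{1/2}nh=\alpha\Lambda/96\le\tfrac14\ln N .$$
By (IV), every rule for identifying $j$ errs with probability at least $1/2$ for some $j$.

For $i<j$, the functions $\theta$ of the $i$-th and $j$-th hypotheses differ at $x_i$ by at least $ac_1\sqrt h/2$, by (3.2). Choose the hypothesis nearest to $T$ in the maximum norm on $\{x_1,\dots,x_N\}$. This rule is correct whenever the error of $T$ there is less than $ac_1\sqrt h/4$. This proves B.

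Part A follows from B with $f_0=0$ and $a=1$, Lemma 3.1 and (3.1). $\square$

## 4. Lower bound for quadratic estimates.

Let $T$ be quadratic, and let $A_x$ be the real symmetric matrix of the quadratic part of $T(x;\cdot)$. Put $\hat A_x(t)=e(t)^*A_xe(t)$. This function is real and even, and
$${\bf E}_fT(x)=T(x;0)+\int\hat A_xf. \tag{4.1}$$

The following lemma shows that large values of $\hat A_x$ force a large risk. Its proof applies the usual second moment bound for a mixture of shifts (see [16]) to a sinusoid added to the data.

**Lemma 4.1.** *Let $\Lambda\ge\Lambda_0$ and $\mu>0$. Suppose that for every $j$ there is $t_j\in[x_j-n^{-1/2},x_j]$ with $\hat A_{x_j}(t_j)\ge\mu n^\alpha$. Then $R(T)\ge c\mu\Lambda^{1/2}$.*

**Proof.** We may assume $R=R(T)<\infty$. Construct $B\in K_p$ from these points $t_j$, with $h=1/n$. Under $B$ we can write $\eta=\sum_j\eta^{(j)}$, with independent $\eta^{(j)}\sim N(0,\Sigma(B_j))$.

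The value of a real symmetric form at $e(t_j)$ is the sum of its values at ${\rm Re}\,e(t_j)$ and ${\rm Im}\,e(t_j)$. By the hypothesis and Lemma 3.2, one of these two vectors, say $v_j$, satisfies
$$v_j^\top A_{x_j}v_j\ge\tfrac12\mu n^\alpha,\qquad v_j^\top\Sigma(B_j)^{-1}v_j\le3c_1^{-1}\Lambda^{1/2}n^{1/2+\alpha}.$$
Put
$$\tau^2=\frac{c_1\ln N}{6\Lambda^{1/2}n^{1/2+\alpha}}.$$

Let $J$ be uniform on $\{1,\dots,N\}$ and independent of all $\eta^{(j)}$, and add $\tau v_J$ to the $J$-th component. The likelihood ratio of the modified array with respect to the original one is an average of $N$ independent variables. Each has mean one and second moment
$$\exp\big(\tau^2v_j^\top\Sigma(B_j)^{-1}v_j\big)\le\sqrt N .$$
Hence the total variation distance between the laws of $\eta$ and $\eta+\tau v_J$ is at most $\frac12N^{-1/4}\le\frac14$. The same holds for $\eta-\tau v_J$.

Consider the set
$$\mathcal E=\Big\{y\in\mathbb R^n:\ \max_j|T(x_j;y)-\theta_B(x_j)|\le10R/\sqrt n\Big\}.$$
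Markov's inequality gives ${\bf P}(\eta\notin\mathcal E)\le0.1$. So the three vectors $\eta$, $\eta\pm\tau v_J$ all lie in $\mathcal E$ with probability at least $1-0.1-2\cdot0.35>0$. For such an outcome,
$$2\tau^2v_J^\top A_{x_J}v_J=T(x_J;\eta+\tau v_J)+T(x_J;\eta-\tau v_J)-2T(x_J;\eta)\le\frac{40R}{\sqrt n}.$$
Therefore $R\ge c\mu\Lambda^{-1/2}\ln N\ge c\mu\Lambda^{1/2}$. $\square$

**Theorem 4.1.** *Let $n\ge2$ and $1\le p\le\infty$.*

**A.** *Every quadratic estimate satisfies $R(T)\ge c\Lambda^{1/(2+4\alpha)}$.*

**B.** *The periodogram estimate satisfies $R(T^\circ)\ge c\Lambda^{1/2}$.*

**Proof.** By (3.1) we may assume $\Lambda\ge\Lambda_0$.

**A.** We may also assume $R=R(T)\le\Lambda^{1/2}$. Take
$$h=C_1R^2/n,\qquad C_1=\max(64c_1^{-2},c_0^{-2}).$$
Then $1/n\le h\le n^{-1/2}$, provided $\Lambda_0$ is large. The densities $0$ and $S_j$ belong to $K_p$, so the bias at each is at most $R/\sqrt n$. By (4.1) and (3.2),
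$$\int\hat A_{x_j}S_j\ge\frac{c_1\sqrt h}2-\frac{2R}{\sqrt n}\ge\frac{c_1\sqrt h}4=\frac{h^{-\alpha}}4\int S_j .$$
As $\hat A_{x_j}$ is even and continuous, $\hat A_{x_j}(t_j)\ge h^{-\alpha}/4$ for some $t_j\in[x_j-h,x_j]$. Lemma 4.1 with $\mu=(C_1R^2)^{-\alpha}/4$ gives $R^{1+2\alpha}\ge c\Lambda^{1/2}$.

**B.** For $T^\circ$ and $1\le x\le2$,
$$\hat A_x(x)=\frac1{4\pi n}\int k_x(s)\big(|e(x)^*e(s)|^2+|e(x)^*e(-s)|^2\big)ds\ge cn\int_{x-1/n}^xk_x\ge cn^\alpha .$$
Apply Lemma 4.1 with $t_j=x_j$. $\square$

## 5. Non-asymptotic upper bounds. Exactness of the rates.

Let $m=\lfloor(n+1)/2\rfloor$, $w_k=1-|k|/m$ for $|k|<m$, and $a_m=(2\pi\sum w_k^2)^{-1/2}$. Define
$$Y(t)=a_m\sum_{|k|<m}w_k\eta_{m+k}e^{-ikt},\qquad\phi(t)=a_m\sum_{|k|<m}w_ke^{ikt}.$$
The function $\phi$ is a multiple of the Fejér kernel, so
$$\int\phi^2=1,\qquad0\le\phi\le Cn^{-1/2}P_{1/n},\qquad\phi^2\le CP_{1/n}. \tag{5.1}$$

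For $1\le\lambda\le n$ and $0<\ell\le\infty$ put $h=\lambda/n$, $L=\ell\sqrt n$, and
$$k_x^h=\frac1h\int_{x-h}^xk_y\,dy,\qquad\psi(v)=\frac v{1+v/L}.$$
Our estimate is
$$T_{\lambda,\ell}(x)=\int\psi\big(k^h_x(t)\,|Y(t)|^2\big)\,dt .$$
It is quadratic when $\ell=\infty$. The idea of damping large terms comes from robust estimation: see Catoni [2] for means and von Sachs [13] for periodogram ordinates.

**Theorem 5.1.** *For $n\ge2$ and $1\le p\le\infty$,*
$$R(T_{\lambda,\ell})\le C\Big[\sqrt\lambda+\ell^{-1}+\min\big\{\lambda^{-\alpha}\Lambda^{1/2},\,(\ell\Lambda)^{1/3}\big\}\Big]. \tag{5.2}$$
*In particular:*

**A.** *The choice $\lambda=1$, $\ell=\Lambda^{-1/4}$ gives $R\le C\Lambda^{1/4}$.*

**B.** *The choice $\lambda=\Lambda^{1/(1+2\alpha)}$, $\ell=\infty$ gives a quadratic estimate with $R\le C\Lambda^{1/(2+4\alpha)}$.*

**Proof.** Fix $f\in K_p$; the case $f=0$ is trivial. Write $T=T_{\lambda,\ell}$ and $g=P_{1/n}*f$. The function $g$ is continuous and positive, $|g|_p\le1$, and $\|g\|_*\le2$ by Lemma 2.1 B.

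**1. Normalization.** We have ${\bf E}|Y|^2=\phi^2*f\le Cg$. For complex $v\in L_2$, the spectral representation, the Cauchy–Schwarz inequality and (5.1) give
$${\bf E}\Big|\int vY\Big|^2=\int|v*\phi|^2f\le|\phi|_1\int|v|^2(\phi*f)\le\frac Cn\int|v|^2g .$$
Write $\eta=\Sigma(f)^{1/2}\gamma$ with $\gamma$ standard normal, and $z=Y/\sqrt g=U\gamma$. Here $U$ is a linear map from $\mathbb R^n$ into complex $L_2$, regarded as a real Hilbert space. Since $|U^*v|^2={\bf E}({\rm Re}\int\bar vz)^2$, we obtain
$$\|U\|\le Cn^{-1/2},\qquad{\bf E}|z(t)|^2\le C,\qquad{\bf E}|z(t)|^4\le C. \tag{5.3}$$
The last bound follows from the second because $z(t)$ is Gaussian.

**2. Bias.** We have
$$\int k_x^h\,{\bf E}|Y|^2=\frac1h\int_{x-h}^x\int_{-\pi}^\pi\phi^2(s)\,\theta_{f(\cdot-s)}(y)\,ds\,dy .$$
By Lemma 2.2 and (5.1), this differs from $\theta_f(x)$ by at most $C(\sqrt h+n^{-1/2})$.

Further, $0\le v-\psi(v)\le v^2/L$. So the truncation changes the mean by at most
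$$L^{-1}\int(k_x^hg)^2\,{\bf E}|z|^4\le C/L,$$
by Lemma 2.1 A and (5.3). Thus
$$\sqrt n\sup_x|{\bf E}T(x)-\theta_f(x)|\le C(\sqrt\lambda+\ell^{-1}). \tag{5.4}$$

**3. Increments.** Let $X=\sqrt n\,(T-{\bf E}T)$. Given $x,y$, put
$$b=|k_x^h-k_y^h|\,g,\qquad\rho_2(x,y)=|b|_2,\qquad\rho_\infty(x,y)=|b|_\infty/\sqrt n .$$
We claim that for $q\ge2$,
$$\|X(x)-X(y)\|_q\le C\Big[\sqrt q\,\rho_2+\min\big\{q\rho_\infty,\ \ell^{1/3}(q\rho_2)^{2/3}\big\}\Big]. \tag{5.5}$$

We may assume $b\ne0$. Write
$$\Phi(\gamma)=T(x)-T(y)=\int G(t,|z(t)|^2)\,dt,\qquad G(\cdot,v)=\psi(k_x^hgv)-\psi(k_y^hgv).$$
The function $\chi(v)=v\psi'(v)=v(1+v/L)^{-2}$ satisfies $|\chi'|\le1$ and $0\le\chi\le L$. Since $v\,\partial_vG=\chi(k_x^hgv)-\chi(k_y^hgv)$, we get
$$|\partial_vG|\le\min(b,L/v).$$
Now $\nabla\Phi=2U^*(z\,\partial_vG)$, and (5.3) yields
$$n|\nabla\Phi|^2\le C\int\min\big(b^2|z|^2,\,Lb\big).$$

For $\tau>0$ let $b_\tau=b\,1(b\le\tau\sqrt n)$. Since $L\int(b-b_\tau)\le\ell\rho_2^2/\tau$,
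$$\sqrt n\,|\nabla\Phi|\le C|b_\tau z|_2+C\rho_2\sqrt{\ell/\tau}.$$
The last term can be omitted when $\tau=\rho_\infty$, for then $b_\tau=b$.

By (5.3), the function $\gamma\mapsto|b_\tau U\gamma|_2$ has mean at most $C\rho_2$ and Lipschitz constant at most $C\tau$. Applying (III) first to this function and then to $\Phi$, we find
$$\|X(x)-X(y)\|_q\le C\big[\sqrt q\,\rho_2+q\tau+\rho_2\sqrt{q\ell/\tau}\big],$$
again without the last term when $\tau=\rho_\infty$. The choices $\tau=\rho_\infty$ and, for finite $\ell$, $\tau=(\ell\rho_2^2/q)^{1/3}$ prove (5.5).

**4. The number of peaks.** Let $\tilde g=n^{\alpha-1/2}g$, and divide $[0,2\pi]$ into $n$ equal cells. Let $\nu(\varepsilon)$ be the number of cells on which $\sup\tilde g>\varepsilon$. By (2.1), $\tilde g\ge c\varepsilon$ throughout each such cell $I$. If $y$ is its right end, then
$$|k_yg1_I|_2\ge c\varepsilon .$$
By Lemma 2.1 A, it follows that $\tilde g\le C$ everywhere.

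If $y'$ is the right end of an earlier cell, then $k_{y'}=0$ on $I$. So the right ends of these $\nu(\varepsilon)$ cells are $c\varepsilon$-separated in the metric of $Z_g$. Sudakov's inequality gives $\nu(\varepsilon)\le\exp(C\varepsilon^{-2})$.

With $\bar p=\min(p,p_*)$ we also have $|g|_{\bar p}\le C$, whence $\nu(\varepsilon)\le C\varepsilon^{-\bar p}n^{1-\bar p/p_*}$. Altogether,
$$\ln(1+\nu(\varepsilon))\le C\min\{\varepsilon^{-2},\ \Lambda+\ln(1/\varepsilon)\},\qquad0<\varepsilon\le1. \tag{5.6}$$

**5. Entropy of $\rho_\infty$.** We have
$$k_x^h(t)=h^{-\alpha}\kappa\Big(\frac{x-t}h\Big),\qquad\kappa(u)=\frac{u_+^{1-\alpha}-(u-1)_+^{1-\alpha}}{1-\alpha}.$$
The function $\kappa$ is bounded, Hölder of order $1-\alpha$, and at most $C|u|^{-\alpha}$. Consider the distance
$$d(x,y):=\lambda^\alpha\rho_\infty(x,y)=\sup_{0\le t\le2\pi}\Big|\kappa\Big(\frac{x-t}h\Big)-\kappa\Big(\frac{y-t}h\Big)\Big|\,\tilde g(t)\le C .$$

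Let $E$ be the union of the $\nu(\varepsilon)$ cells. The points $t\notin E$ contribute at most $C\varepsilon$ to this supremum. Since $k_0^h=0$ on $[0,2\pi]$, we have $d(x,0)\le C\varepsilon$ whenever ${\rm dist}(x,E)\ge h\varepsilon^{-1/\alpha}$.

The remaining $x$ lie in $\nu(\varepsilon)$ intervals of length at most $Ch\varepsilon^{-1/\alpha}$. In each of them a grid of step $h\varepsilon^{1/(1-\alpha)}$ is a $C\varepsilon$-net for $d$. Hence $[0,2\pi]$ has a $C\varepsilon$-net with at most $1+C\nu(\varepsilon)\varepsilon^{-C}$ points.

By (5.6) there are partitions $\mathcal B_j$ of $[0,2\pi]$, with $|\mathcal B_0|=1$ and $|\mathcal B_j|\le2^{2^j}$, whose elements have $d$-diameter at most $\delta_j$, where
$$\delta_j\le C2^{-j/2}\ \text{ for all }j,\qquad\delta_j\le Ce^{-c2^j}\ \text{ if }2^j\ge C_2\Lambda. \tag{5.7}$$

**6. Chaining.** The distance $\rho_2$ is the $L_2$ metric of the moving average $h^{-1}\int_{x-h}^xZ_g(y)\,dy$, whose expected supremum is at most $2$. Take the partitions $\mathcal A_j$ that (II) provides for this process. In particular, their elements have $\rho_2$-diameter at most $C2^{-j/2}$.

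Let $\mathcal C_j$ be the common refinement of $\mathcal A_j,\mathcal B_0,\dots,\mathcal B_j$. These partitions increase, and $|\mathcal C_j|\le2^{2^{j+2}}$. Choose a point in each element. Let $\pi_jx$ be the point chosen in the element of $\mathcal C_j$ containing $x$, with $\pi_0x=0$.

We have $X(0)=0$. Also $X(\pi_jx)\to X(x)$, because $|T(x)-T(y)|\le\rho_2(x,y)|z|_4^2$. Hence $X(x)$ is the sum of the increments $X(\pi_{j+1}x)-X(\pi_jx)$.

At level $j$ there are at most $2^{q_j}$ such increments, where $q_j=2^{j+3}$. By Markov's inequality, for $u\ge4$, outside an event of probability $\sum_j(2/u)^{q_j}\le Cu^{-8}$ each increment is at most $u$ times its $L_{q_j}$ norm. Consequently
$${\bf E}\sup_x|X(x)|\le C\sup_x\sum_j\|X(\pi_{j+1}x)-X(\pi_jx)\|_{q_j}.$$
Both ends of an increment lie in one element of $\mathcal C_j$. By (5.5), (II) and (5.7), the right side is at most
$$C+C\sum_j\min\{\lambda^{-\alpha}2^j\delta_j,\ \ell^{1/3}2^{j/3}\}\le C+C\min\{\lambda^{-\alpha}\Lambda^{1/2},(\ell\Lambda)^{1/3}\}.$$
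In the last step, the terms with $2^j\ge C_2\Lambda$ have a bounded sum, and the others are dominated by geometric progressions. Together with (5.4), this proves (5.2), and hence (1.1). $\square$

**Remark 5.1.** The loss is specific to the uniform norm. Take $\lambda=1$, $\ell=\infty$ and $y=0$ in (5.4) and (5.5). For every $f\in K_p$ and $q\ge2$ this gives
$$\sup_x\sqrt n\,\|T_{1,\infty}(x)-\theta_f(x)\|_q\le Cq .$$
So the problem is well posed at each point, and in $L_q(dF)$ for every finite $q$.

## 6. Example: a density with one singular frequency.

**Theorem 6.1.** *Let $(T_n)$ be any sequence of estimates, and let $0<\varepsilon_n\to0$. There is a spectral density $f\ge1$ with the following properties.*

**A.** *It is continuous on the circle except at $\pm1$, and belongs to $L_p$ for all $p<p_*$.*

**B.** *The process $Z_f$ has a continuous version, and $\|f\|_*<\infty$.*

**C.** $\displaystyle\limsup_{n\to\infty}{\bf P}_f\Big(\sqrt n\sup_x|T_n(x)-\theta_f(x)|\ge\varepsilon_n(\ln n)^{1/4}\Big)\ge\frac13 .$

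**Proof.** Put $r_n=\varepsilon_n(\ln n)^{1/4}/\sqrt n$, and fix numbers $p_k\in[1,p_*)$ increasing to $p_*$. Start with $f_0=1$, $a_1=1$ and $n_0=1$.

Suppose that a continuous density $f_{k-1}\ge1$ and a number $a_k>0$ have been chosen. Take $n_k>n_{k-1}$ so large that
$$\Lambda(n_k,p_k)\ge\Lambda_0+k,\qquad c_2a_k\Lambda(n_k,p_k)^{1/4}\ge2\sqrt{n_k}\,r_{n_k}.$$
Theorem 3.1 B supplies a continuous $\varphi_k\in K_{p_k}$ of the form $B+S_j$ with the following property. Under $f_k=f_{k-1}+a_k\varphi_k$, the error of $T_{n_k}$ on a fixed finite set is at least $2r_{n_k}$ with probability at least $1/2$.

By Lemma 2.1 A, $|u|_1+\sup_x|\theta_u(x)|\le C\|u\|_*$, and the matrix $\Sigma(f_k)$ is nonsingular. We can therefore choose $a_{k+1}\in(0,a_k/2]$ so small that every density $f$ with $\|f-f_k\|_*\le2a_{k+1}$ satisfies two conditions:

- $\sup_x|\theta_f(x)-\theta_{f_k}(x)|\le r_{n_k}$;
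- the laws of $(\eta_1,\dots,\eta_{n_k})$ under $f$ and $f_k$ are within $1/6$ in total variation.

Let $f=1+\sum_ka_k\varphi_k$. Then $\|f-f_k\|_*\le2a_{k+1}$ for every $k$, which proves C.

Since $\sum a_k\|\varphi_k\|_*<\infty$, the series $\sum a_kZ_{\varphi_k}$ of continuous processes converges uniformly with probability one. This proves B.

For fixed $p<p_*$ the norms $|\varphi_k|_p$ are bounded, so $f\in L_p$. Finally, the number $N$ used at step $k$ tends to infinity. The centres of the weak peaks and the support of the strong peak lie within $1/N$ of $\pm1$. Hence, for fixed $\delta>0$ and large $k$, at distance at least $\delta$ from $\pm1$ we have
$$\varphi_k\le CNh^{3/2+\alpha}\delta^{-2}\le C\delta^{-2}.$$
The series for $f$ converges uniformly there, which proves A. $\square$

**Remark 6.1.** The factor $(\ln n)^{1/4}$ cannot be enlarged in order. Indeed, any $f$ with $\|f\|_*<\infty$ equals $M\tilde f$ for some $M>0$ and $\tilde f\in K_2$. Rescaling the data only replaces $\ell$ by $\ell/M$ in (5.2). So the estimate of Theorem 5.1 A with $p=2$ has risk $O(n^{-1/2}(\ln n)^{1/4})$ at every such $f$, without knowledge of $M$.

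## 7. Concluding remarks.

**A. Confidence regions.** A band of width $O(n^{-1/2})$ is proposed in [10, (5.12)] for continuous densities. Consider instead all densities with properties A and B of Theorem 6.1. By that theorem, no band of prescribed width $o(n^{-1/2}(\ln n)^{1/4})$ has asymptotic coverage above $2/3$ at each of them, whatever its centre.

**B. The range $x>\pi$.** Since $J_n(2\pi-t)=J_n(t)$, the covariance in [10, (5.7)] needs a cross term when an argument exceeds $\pi$. The process that accounts for this symmetry is
$$\int_0^\pi\big(k_x(t)+k_x(2\pi-t)\big)f(t)\,dW(t).$$
By Lemma 2.1 A its expected supremum is at most $2\|f\|_*$, so it too is bounded on our classes. All our lower bounds use only points $x\in[1,2]$.

**C. Open questions.** We have not determined the exact constants in (1.1), nor whether the lower bound for $T^\circ$ has the right order. Non-Gaussian sequences are not treated.
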